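# Rank-One Matrix Completion with the Optimal Number of Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a rank-one matrix when an unknown set of rows and columns is controlled by an adversary, and every node of the graph of revealed entries has at most $F$ corrupted neighbors. For Erdős–Rényi graphs, Ma and Olshevsky found the recovery threshold for constant $F$ within a restricted class of algorithms. We find it for every $F$ and all algorithms. With high probability, recovery is possible if and only if the minimum degree is at least $2F+1$, and it is then possible in polynomial time and stable under noise.

The tolerable fraction of corrupted neighbors thus approaches $1/2$, where earlier guarantees in this model gave a vanishing fraction. We also show that the M-MSR method of Ma and Olshevsky tolerates a fraction approaching $1/3$, which is optimal among methods with rank-one output. In crowdsourcing, our results estimate the skills of all normal workers from polylogarithmically many tasks each, for any adversarial fraction below $1/2$.

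## 1 Introduction

In the single-coin Dawid–Skene (D&S) model [6], the agreement rates between workers form, after an affine change, a rank-one matrix that determines their skills [16]. A worker who leaves the model spoils a whole row and column. This led Ma and Olshevsky [15] to study rank-one completion with corrupted rows and columns, at most $F$ in each neighborhood.

Their main theorem concerns an $n\times n$ matrix whose entries are revealed independently with probability $p$. For constant $F$, their M-MSR algorithm succeeds above the threshold $np=\log n+2F\log\log n$, and no "skew-nonamplifying" algorithm succeeds below it. Extrapolating this formula to growing $F$, they arrive at a tolerable adversarial fraction of about $1/(2\log\log n)$.

We remove both restrictions. For every $p$ bounded away from one, the largest tolerable $F$ is, with high probability, exactly $\lfloor(\delta-1)/2\rfloor$, where $\delta$ is the minimum degree. A deterministic polynomial-time algorithm attains this value.

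**Notation and conventions:** $\Omega_v$ is the neighborhood of node $v$; $\delta(H)$ is the minimum degree of a graph $H$; $e(S,U)$ counts edges between $S$ and $U$; $\|\cdot\|$ is the Euclidean or spectral norm; $\mathcal G_{n,n,p}$ is the random bipartite graph; "whp" means with probability tending to one as $n\to\infty$; medians are lower medians.

## 2 Related Work

**Matrix completion:** The closest work is [15]. Chen et al. [4] allow higher rank and a fraction of corrupted columns of order $p/\log^3 n$ at constant rank and incoherence. Their adversary also chooses which entries of its columns are revealed, so the two models are not comparable. Cosse and Demanet [5] showed that the degree-four moment relaxation stably solves rank-one completion without adversaries.

**Synchronization and unique games:** After taking logarithms, our problem is a system of difference constraints. Semidefinite programs for such constraints on expanders go back to Arora et al. [2]. Ghoshal and Louis [8] use a sum-of-squares relaxation in which a node may be left unlabeled, and our relaxation has the same form. Their guarantee, like those for node-corrupted $\mathbb Z_2$ synchronization [7, 14], is approximate and requires a small corrupted fraction. Alon, Mossel and Pemantle [1] study honest majorities on expanders in a model where nodes report on each other.

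**Resilient consensus:** M-MSR adapts the filtering rule of LeBlanc et al. [12], whose robustness condition was analyzed on random graphs for constant $F$ in [21]. Our analysis of M-MSR deletes the corrupted nodes before counting neighbors, an idea found in Vaidya et al. [20]. The obstruction formed by a union of two $F$-local sets comes from reliable broadcast [17, 19]. Our bound of $1/3$ adapts the three-scenario argument of Byzantine agreement [18]. Treating low-degree nodes separately is classical in proofs that the connectivity of a random graph equals its minimum degree [3].

**Crowdsourcing:** Kleindessner and Awasthi [10] handle nearly half of the workers being adversarial, but need dense task assignments.

## 3 Problem Setup and Formulation

Let $M=ab^\top$ with $a,b$ positive. The revealed positions are the edges of a bipartite graph $G$ whose $\nu$ nodes are the rows and columns. An unknown set $B$ of nodes is *corrupted*, and the other nodes are *normal*.

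**Definition 1** ([11, 15]). *$B$ is **$F$-local** if $|B\cap\Omega_v|\le F$ for every node $v$.*

We observe $X_{ij}$ on every edge. If $i$ and $j$ are normal, then $|\log(X_{ij}/M_{ij})|\le\eta$. All other observations are arbitrary, and nonpositive ones are replaced by $1$. The algorithm knows $F$ and $\eta$. The adversary chooses $a,b,B$ and $X$ after seeing $G$. The case $\eta=0$ is the model of wholly corrupted rows and columns described in [15].

**Definition 2.** *The **error** of an output $\hat X$ is the maximum of $|\log(\hat X_{ij}/M_{ij})|$ over all normal rows $i$ and normal columns $j$. An algorithm **recovers** $M$ if its error is zero on every $F$-local instance with $\eta=0$.*

For M-MSR, recovery means that the error tends to zero. Running times refer to rational input.

For a bipartite graph $H$ with row-by-column adjacency matrix $A_H$, put
$$\lambda(H)=\max\{\|A_H^\top w\|:\ \|w\|\le1,\ \textstyle\sum_i w_i=0\}.$$
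For a regular graph this is the second singular value.

**Definition 3.** *Let $\kappa\ge2$ be an integer. A nonempty induced subgraph $H$ of $G$ is an **$(F,\kappa)$-core of depth $q$** if*

1. *$\delta(H)>2F+\kappa\lambda(H)$, and*
2. *starting from the rows of $H$, and adding in each round all nodes with at least $2F+1$ neighbors already present, we obtain all of $G$ within $q$ rounds.*

**Crowdsourcing:** In the D&S model with $J$ classes, normal worker $i$ answers correctly with probability $p_i$ and otherwise gives a uniformly random wrong answer, independently across workers and tasks. The worker's skill is $s_i=(Jp_i-1)/(J-1)$. For two distinct normal workers sharing a task, the variable
$$\frac{J\cdot\mathbb 1\{\text{their answers agree}\}-1}{J-1}\in[-1,1]\tag{1}$$
has mean $s_is_j$ [16].

We address two questions:

(i) For which $F$ is recovery possible, and when is it possible efficiently?

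(ii) How many adversarial workers can a sparse task assignment withstand?

## 4 The PCT method

Write $\theta_i=\log a_i$ for rows and $\theta_j=-\log b_j$ for columns, and let $Y_{ij}=-Y_{ji}=\log X_{ij}$. Every edge between normal nodes satisfies
$$|Y_{uv}-(\theta_u-\theta_v)|\le\eta.\tag{2}$$

Suppose $(\theta,B)$ and $(\theta',B')$ explain the same noiseless data. Then $\theta-\theta'$ is constant on each component of $G-(B\cup B')$. This graph has minimum degree at least $\delta(G)-2F$, so in a good expander it is connected. Hence, for normal $i$ and $j$, any explanation that keeps both nodes gives the right value of $\theta_i-\theta_j$.

There are exponentially many explanations to search through. We instead test a convex relaxation, one pair of nodes at a time, and never try to identify $B$. We call this the Pairwise Consistency Test (PCT) method.

**The test.** Fix a core $H$, a finite list $L_v\subset\mathbb R$ for each $v\in H$, and a tolerance $\tau\ge 0$. A *state* is a pair $(v,x)$ with $x\in L_v$. States $(u,x)$ and $(v,x')$ *conflict* if $u=v$ and $x\ne x'$, or if $uv$ is an edge and $|x-x'-Y_{uv}|>\tau$.

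Take a variable $y_{v,x}$ for each state, reduce polynomials by $y_{v,x}^2=y_{v,x}$, and put $z_v=\sum_x y_{v,x}$. Let $K$ be the number of monomials of degree at most two, and let $\xi=1/(16\nu K)$. For rows $i\neq j$ of $H$ with $0\in L_i$ and $x\in L_j$, $\mathrm{Test}(i,j,x)$ seeks a linear functional $\tilde E$ on polynomials of degree at most four such that:

- **(T1)** $\tilde E[1]=1$, and $0\le\tilde E[g]\le1$ for each monomial $g$, with $\tilde E[g]=0$ if $g$ contains two conflicting states.
- **(T2)** $\tilde E[y_{i,0}\,y_{j,x}]=1$.
- **(T3)** For each $v\in H$ and each monomial $g$ of degree at most three,
$$\tilde E[g(1-z_v)]\ge0,\qquad \sum_{u\in\Omega_v\cap H}\tilde E[g(1-z_u)]\le F\,\tilde E[g].$$
- **(T4)** The $K\times K$ matrix $(\tilde E[gg'])$, indexed by monomials of degree at most two, has least eigenvalue at least $-\xi$.

Conditions (T1)–(T3) define a rational polytope of polynomial size, and the test rejects if it is empty. Otherwise the least eigenvalue in (T4) is a concave Lipschitz function on this polytope, so its maximum can be computed to within $\xi/2$ in polynomial time [9]. The test accepts if the computed value is at least $-\xi/2$. Thus acceptance implies that (T1)–(T4) are feasible, and a solution with a positive semidefinite matrix guarantees acceptance.

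**Spreading.** Given values $c_u$ on the rows of $H$, we extend them to $G$ following the rounds of Definition 3. A new node $v$ receives the median of $c_u+Y_{vu}$ over its neighbors $u$ that already have values.

> **Algorithm 1: PCT**
>
> **Input:** $Y,F,\eta$, an $(F,\kappa)$-core $H$, and a number of rounds $T$.
>
> Let $\ell$ be the least even integer with $\kappa^\ell>\nu^3$. Put $\rho_0=1+\nu(\eta+\max|Y_{uv}|)$ and $\rho_{t+1}=\rho_t/2+(4\ell+1)\eta$.
>
> 1. For each row $i$ of $H$, start from $c_v=0$ for all $v\in H$. For $t=0,\dots,T-1$:
>    - (a) Set $h=\rho_t/(4\ell)$, $\tau=h+\eta$, and $L_v=\{c_v+kh: k\in\mathbb Z,\ |k|\le4\ell\}$.
>    - (b) For each row $j\ne i$ of $H$, replace $c_j$ by the least $x\in L_j$ accepted by $\mathrm{Test}(i,j,x)$, if there is one.
>    - (c) For each column $v$ of $H$, set $c_v$ to the median of $c_u+Y_{vu}$ over $u\in\Omega_v\cap H$.
>
>    Spread the final row values, and call the result at node $v$ $D(v,i)$.
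> 2. For each column $j$ of $G$, give each row $i$ of $H$ the value $-D(j,i)$ and spread. Output the resulting value at each row $r$ of $G$ as $\log\hat X_{rj}$.

## 5 Convergence Analysis

We first state the result for random graphs. Throughout, $c>0$ is fixed and $p=p(n)\le1-c$ is otherwise arbitrary.

**Theorem 1(a).** *Whp, $G\sim\mathcal G_{n,n,p}$ has the following property. For every $F$ with $2F+1\le\delta(G)$, a core can be found with which PCT recovers $M$, all in deterministic polynomial time. With noise $\eta>0$, its error is $O(\eta\log n)$.*

The converse places no condition on the algorithm.

**Theorem 1(b).** *Let $G$ be any incomplete bipartite graph with $n$ rows and $n$ columns. If $\delta(G)\le2F$, no algorithm recovers $M$. A randomized algorithm fails with probability at least $1/2$ on some instance.*

Let $\Psi(k)=\mathbb P(\mathrm{Bin}(n,p)\le k)$. The union bound and the independence of the row degrees give
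$$1-2n\Psi(2F)\le\mathbb P(\delta(G)>2F)\le e^{-n\Psi(2F)}.$$
So for every sequence $F=F(n)$,
$$\text{recovery is possible whp}\iff n\,\mathbb P(\mathrm{Bin}(n,p)\le 2F)\to0 .$$
For constant $F$ this is the threshold of [15]. When $np/\log n\to\infty$, the largest tolerable $F$ is $(1/2-o(1))np$.

Theorem 1(a) comes from a deterministic result.

**Theorem 2.** *Given an $(F,\kappa)$-core of depth $q$, PCT has error at most*
$$2^{-T}\rho_0+(8\ell+2q+2)\eta,\qquad\text{where }\ \ell\le \frac{3\log\nu}{\log\kappa}+2 .$$
*Its running time is polynomial in $\nu$, $T$ and the bit length of $Y$ and $\eta$. If $\eta=0$ and $X$ is rational, PCT followed by rounding recovers $M$ exactly in polynomial time.*

For example, a $d$-regular bipartite Ramanujan graph is its own core whenever $F<d/2-2\sqrt{d-1}$. If $F\le(1/2-\epsilon)d$ and $d$ is large in terms of $\epsilon$, we may take $\kappa$ of order $\epsilon\sqrt d$ and obtain error $O(\eta\log n/\log d)$.

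This order is optimal even without adversaries. The data $Y=0$ fit both $\theta=0$ and $\theta_v=\eta\,\mathrm{dist}(i,v)$, and some column lies at distance $\Omega(\log n/\log d)$ from row $i$.

The output of PCT need not have rank one. The next theorem shows that this is unavoidable, and it also determines the tolerance of M-MSR, which we recall in Appendix B.3.

**Theorem 3.** *Fix $\epsilon>0$. The following hold whp for $G\sim\mathcal G_{n,n,p}$.*

*(a) M-MSR recovers $M$ for every $F$ with $2F+1\le\delta(G)$ and $F\le(1/3-\epsilon)np$.*

*(b) If $np/\log n\to\infty$ and $F\ge(1/3+\epsilon)np$, no algorithm whose output is a rank-one matrix, or a limit of such matrices, recovers $M$.*

Part (a) also shows that the necessity of $(2F+1)$-robustness asserted in [15, Theorem 2] does not hold for every graph. Take $np/\log n\to\infty$ and $F=\lfloor0.3np\rfloor$. Halving the rows and the columns gives two sets in which whp no node has $2F+1$ outside neighbors, yet M-MSR succeeds.

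### 5.1 Applying PCT to crowdsourcing

**Skill estimation.** Since Theorem 2 allows noise, it gives a finite-sample guarantee.

**Corollary 1.** *Fix $\beta<1/2$ and $s_0>0$, and let $0<\zeta<1$. Suppose at most $\beta n$ of $n$ workers are adversarial, their identities are fixed before tasks are assigned, and every normal worker has $s_i\ge s_0$. There is a random assignment of $O(\zeta^{-2}\log^4n)$ tasks per worker from which PCT whp estimates every normal skill within a factor $e^{\pm\zeta}$.*

**Sign determination.** Theorems 1 and 2 extend to nonzero $a_i,b_j$ of arbitrary sign, provided the normal observations have the correct sign. Magnitudes are obtained from $|X|$. For signs, encode $\theta$ and $Y$ in $\mathbb Z/2\mathbb Z$, with $|0|=0$ and $|1|=1$. Run one round with $L_v=\mathbb Z/2\mathbb Z$ and $\tau=\eta=0$, and spread by majority. Lemma 3 below uses only the triangle inequality on labels, so it applies unchanged.

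## 6 Discussion and Conclusions

On a random graph, the only obstruction to recovery is a node with at most $2F$ revealed entries, and there is no gap between what is possible and what is possible in polynomial time. When $np/\log n\to\infty$, requiring a rank-one output lowers the tolerable fraction from $1/2$ to $1/3$, which M-MSR attains.

PCT solves large semidefinite programs, and we make no claim about its practical speed. We leave open a fast method for fractions between $1/3$ and $1/2$, and an extension to higher rank.

## A Convergence Analysis for Arbitrary Graphs

Throughout this appendix, $H$ is an $(F,\kappa)$-core and $\mu=\delta(H)-2F>\kappa\lambda(H)$.

### A.1 Medians and connectivity

**Lemma 1.** *Let $v$ be normal and let $U\subseteq\Omega_v$ have at least $2F+1$ nodes. Suppose $|c_u-(\theta_u-\sigma)|\le\rho$ for all normal $u\in U$, where $\sigma$ is a constant. Then the median of $c_u+Y_{vu}$ over $U$ is within $\rho+\eta$ of $\theta_v-\sigma$.*

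*Proof.* By (2), all but at most $F$ of these numbers lie in that interval. They form a strict majority, so the median lies there too. ∎

**Lemma 2.** *The normal nodes of $H$ induce a connected graph, and so do the normal nodes of $G$.*

*Proof.* Each component of $H-B$ has minimum degree at least $\mu$. Testing on constant vectors shows that its largest singular value is at least $\mu$.

If there were two components, some nonzero combination $w$ of their top left singular vectors would have sum zero. Restricting $A_H^\top w$ to the columns of these components gives $\|A_H^\top w\|\ge\mu\|w\|$, contradicting $\mu>\lambda(H)$.

For the second claim, every node added in Definition 3 has a normal neighbor that was present earlier. ∎

### A.2 Correctness of the test

**Lemma 3.** *Let $i\ne j$ be normal rows of $H$, and shift $\theta$ so that $\theta_i=0$.*

*(a) Suppose each normal $v\in H$ has a label $x_v\in L_v$ with $|x_v-\theta_v|\le(\tau-\eta)/2$, and $x_i=0$. Then $\mathrm{Test}(i,j,x_j)$ accepts.*

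*(b) If $\mathrm{Test}(i,j,x)$ accepts, then $|x-\theta_j|\le2\ell(\tau+\eta)$.*

*Proof.* (a) Set $y_{v,x_v}=1$ for normal $v$, and set all other variables to zero. By (2), no two chosen states conflict. Since $B$ is $F$-local, evaluation at this point satisfies (T1)–(T3). Its matrix in (T4) is positive semidefinite.

(b) Put $\gamma=\tau+\eta$. Suppose that $|x-\theta_j|>2\ell\gamma$ and that $\tilde E$ satisfies (T1)–(T4). We grow a set of accurate states from $(i,0)$ and a set of inaccurate states from $(j,x)$. A potential built from their sizes will increase by a factor $\kappa$ at each step.

**Step 1: the two sets.** If $u,v$ are adjacent normal nodes and $(u,x')$, $(v,x'')$ do not conflict, then (2) gives
$$\big|\,|x'-\theta_u|-|x''-\theta_v|\,\big|\le\gamma.\tag{3}$$
For $0\le k\le\ell$, define vectors $s^k,r^k$ of linear polynomials, indexed by the rows of $H$ for even $k$ and by its columns for odd $k$. Their entries are zero at corrupted nodes. At a normal node $v$,
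$$s^k_v=\sum_{x':\,|x'-\theta_v|\le k\gamma}y_{v,x'},\qquad r^k_v=\sum_{x':\,|x'-\theta_v|>(2\ell-k)\gamma}y_{v,x'} .$$

Write $\equiv$ for equality after deleting monomials that contain a conflict. By (T1), such identities may be multiplied by other polynomials and used under $\tilde E$, up to total degree four. The two sums above use disjoint labels, so
$$(s_v^k)^2\equiv s_v^k,\qquad (r_v^k)^2\equiv r_v^k,\qquad s_v^kr_v^k\equiv0.\tag{4}$$
For $k<\ell$ and adjacent normal nodes $v,u$, inequality (3) and $k+1\le2\ell-k-1$ give
$$s_v^ks_u^{k+1}\equiv s_v^kz_u,\qquad r_v^kr_u^{k+1}\equiv r_v^kz_u,\qquad s_v^kr_u^{k+1}\equiv r_v^ks_u^{k+1}\equiv0.\tag{5}$$
Each node of $H$ has at least $\delta(H)-F$ normal neighbors in $H$. So for every polynomial $g$ of degree at most three with nonnegative coefficients, (T3) gives
$$\sum_{u\in(\Omega_v\cap H)\setminus B}\tilde E[gz_u]\ge(\delta(H)-F)\tilde E[g]-F\tilde E[g]=\mu\tilde E[g].\tag{6}$$

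**Step 2: the potential.** Let $S_k=\sum_vs_v^k$ and $R_k=\sum_vr_v^k$. For even $l\le\ell$, define
$$\Phi(k,l)=\tilde E\big[R_l^2S_k+S_l^2R_k\big].$$
The polynomials $S_{l+2}-S_l$ and $R_{l+2}-R_l$ have nonnegative coefficients, so $\Phi(k,l)$ is nondecreasing in $l$ by (T1).

Since $S_0$ contains $y_{i,0}$ and $R_0$ contains $y_{j,x}$, (T1) and (T2) give $\Phi(0,0)\ge2$. Three applications of $\tilde E[gz_v]\le\tilde E[g]$ give
$$\Phi(\ell,\ell)\le2\tilde E\Big[\big(\textstyle\sum_vz_v\big)^3\Big]\le2\nu^3.\tag{7}$$

**Step 3: growth.** Fix $k<\ell$, and let $l$ be the even member of $\{k,k+1\}$. Consider the vectors of quadratic polynomials
$$w=R_ls^k-S_lr^k,\qquad w'=R_ls^{k+1}-S_lr^{k+1}.$$
The one indexed by rows has coordinate sum $R_lS_l-S_lR_l=0$. Write $\|w\|^2=\sum_v w_v^2$, and let $\langle w,w'\rangle_H$ be the sum of $w_vw'_u$ over the edges $vu$ of $H$. By (4),
$$\tilde E\|w\|^2=\Phi(k,l),\qquad \tilde E\|w'\|^2=\Phi(k+1,l).\tag{8}$$
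By (5), and by (6) with $g=R_l^2s_v^k+S_l^2r_v^k$,
$$\tilde E\langle w,w'\rangle_H=\sum_v\ \sum_{u\in(\Omega_v\cap H)\setminus B}\tilde E\big[(R_l^2s_v^k+S_l^2r_v^k)z_u\big]\ge\mu\,\Phi(k,l).\tag{9}$$

Let $\mathcal U$ be the space of real pairs $(\omega,\omega')$, indexed like $(w,w')$, whose row-indexed member sums to zero. On $\mathcal U$,
$$|\langle\omega,\omega'\rangle_H|\le\frac\mu\kappa\|\omega\|\|\omega'\|\le\frac\mu2\big(\|\omega\|^2+\kappa^{-2}\|\omega'\|^2\big).$$
Hence the quadratic form
$$Q(\omega,\omega')=\|\omega\|^2+\kappa^{-2}\|\omega'\|^2-\tfrac2\mu\langle\omega,\omega'\rangle_H$$
satisfies $0\le Q\le2(\|\omega\|^2+\|\omega'\|^2)$ on $\mathcal U$. In particular, $Q=\sum_m f_m^2$ on $\mathcal U$ for some linear forms $f_m$.

Expand $(w,w')=\sum_g g\,\phi_g$ over the monomials of degree at most two. Each coefficient vector $\phi_g$ lies in $\mathcal U$ and has entries in $[-2,2]$, so $Q(\phi_g)\le8\nu$. By polarization, $Q(w,w')=\sum_mf_m(w,w')^2$ as polynomials. Now (T4) yields
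$$\tilde E\,Q(w,w')\ge-\xi\sum_m\sum_gf_m(\phi_g)^2=-\xi\sum_gQ(\phi_g)\ge-8\nu K\xi=-\tfrac12 .$$
Combining this with (8) and (9), we get $\Phi(k+1,l)\ge\kappa^2(\Phi(k,l)-\frac12)$. Since $\kappa\ge2$,
$$\Phi(k,l)\ge1\quad\Longrightarrow\quad\Phi(k+1,l)\ge\kappa\,\Phi(k,l).\tag{10}$$

**Step 4: conclusion.** Follow the sequence $(0,0),(1,0),(1,2),(2,2),(3,2),(3,4),\dots,(\ell,\ell)$. Each increase of the first index multiplies $\Phi$ by at least $\kappa$, by (10). An increase of the second index does not decrease $\Phi$. Thus $\Phi(\ell,\ell)\ge2\kappa^\ell>2\nu^3$, contradicting (7). ∎

### A.3 Proof of Theorem 2

Fix a normal row $i$ of $H$ and shift $\theta$ so that $\theta_i=0$. We claim that after $t$ rounds, $|c_v-\theta_v|\le\rho_t$ for all normal $v\in H$. For $t=0$, sum (2) along a normal path, which exists by Lemma 2.

Assume the claim for $t$. Then each normal $v$ has a label within $h/2$ of $\theta_v$, and $c_i=0\in L_i$. By Lemma 3(a), each normal row $j\neq i$ has an accepted label. By Lemma 3(b), its new value has error at most
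$$2\ell(h+2\eta)=\rho_t/2+4\ell\eta.$$
By Lemma 1, normal columns incur at most $\eta$ more. This proves the claim, and the recursion gives $\rho_T\le2^{-T}\rho_0+(8\ell+2)\eta$.

By Lemma 1 again, $D(v,i)$ is within $\rho_T+q\eta$ of $\theta_v-\theta_i$ whenever $v$ and $i$ are normal. For a normal column $j$, the second spreading therefore estimates $\theta_r-\theta_j=\log M_{rj}$ within $\rho_T+2q\eta$ at each normal row $r$. This is the stated bound.

The lists have size $O(\log\nu)$, and there are $O(T\nu^2\log\nu)$ tests. All numbers have polynomial bit length, so the running time is polynomial.

Finally, let $\eta=0$, and suppose the numerators and denominators of the revealed entries are at most $2^m$. By Lemma 2, each normal $M_{ij}$ is a product of fewer than $\nu$ revealed entries or their inverses. Its numerator and denominator are thus at most $2^{\nu m}$.

Compute $Y$ to accuracy $\eta'=2^{-C'\nu m}$, and run PCT with noise bound $\eta'$ and $T=C'\nu m$, for a large absolute constant $C'$. This determines each normal $M_{ij}$ within $2^{-2\nu m-2}$. Continued-fraction rounding then returns it exactly. ∎

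## B Convergence Analysis for Random Graphs

Write $d=np$ and $\delta=\delta(G)$. If $d<0.99\log n$, then whp some row is isolated, and Theorems 1(a) and 3(a) are vacuous. Passing to subsequences, we may assume $d\ge0.99\log n$.

### B.1 A core in the random bipartite graph

**Lemma 4** ([13, Theorem 5.2]). *Let $A'$ be the adjacency matrix of a random graph on $n'$ nodes whose edges occur independently, each with probability at most $d'/n'$. Suppose $d'\ge c_0\log n'$ for a constant $c_0>0$. Then $\|A'-\mathbb EA'\|\le C(c_0)\sqrt{d'}$ with probability at least $1-1/n'$.*

Thus whp $\|A_G-p\mathbf 1\mathbf 1^\top\|\le\Lambda:=C\sqrt d$ for an absolute constant $C\ge1$. On this event, $\lambda(H)\le\Lambda$ for every induced subgraph $H$. Also, for sets $S,U$ on opposite sides,
$$\big|e(S,U)-p|S||U|\big|\le\Lambda\sqrt{|S||U|}.\tag{11}$$

The next lemma shows that deleting a few low-degree nodes raises the minimum degree by more than the spectral error.

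**Lemma 5.** *There is an integer $k_1=k_1(n,p)$ such that whp the following holds. The nodes of degree greater than $k_1$ induce a nonempty graph $H$ with $\delta(H)\ge\delta+4\Lambda$. The remaining nodes split into sets $W_1$ and $W_2$, where each node of $W_1$ has at least $\delta$ neighbors in $H$, and each node of $W_2$ has at least $\delta$ neighbors outside $W_2$.*

*Proof.* Let $\psi(k)=\mathbb P(\mathrm{Bin}(n,p)=k)$, and let $k_0$ be the least integer with $\Psi(k_0)\ge(\log n)/n$. The row degrees are independent, so $\delta\le k_0$ with probability at least $1-1/n$. Put $h=\lceil10\Lambda\rceil$ and $k_1=k_0+h$. We first show that, for large $n$,
$$\pi:=\Psi(k_0+2h)\le n^{-0.98}.\tag{12}$$
We use the ratio
$$\frac{\psi(k+1)}{\psi(k)}=\frac{(n-k)p}{(k+1)(1-p)}=1+\frac{d+p-k-1}{(k+1)(1-p)}.\tag{13}$$

Suppose $d\le(\log n)^{3/2}$. The ratio is at most $d/c$, so $\Psi(k+1)\le(1+d/c)\Psi(k)$ for $k\ge0$. At $k=\max(k_0-1,0)$ we have $\Psi(k)\le\max\{(\log n)/n,e^{-d}\}\le n^{-0.99}$. Hence
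$$\pi\le(1+d/c)^{2h+1}n^{-0.99}=n^{-0.99+o(1)}.$$

Suppose $d>(\log n)^{3/2}$. The Chernoff bound gives $k_0\ge d-\sqrt{2d\log n}$, so the ratio is at most $1+O(\sqrt{(\log n)/d})$ for $k\ge k_0-2h-1$. Therefore $\psi(k)\le e^{O(\sqrt{\log n})}\psi(k-2h-1)$ for $k_0\le k\le k_0+2h$. Summing,
$$\pi\le e^{O(\sqrt{\log n})}\Psi(k_0-1)\le n^{-1+o(1)}.$$
This proves (12).

Let $W$ be the set of nodes of degree at most $k_1$. By Markov's inequality, $|W|\le n^{0.03}$ whp. In particular, $H$ is nonempty.

**Case A: $p\le n^{-1/2}$.** Given that one specified edge at $v$ is present, $v\in W$ has probability at most $\pi$. So the expected number of edges inside $W$ is at most $n^2p\pi^2=o(1)$. The expected number of nodes with at least three neighbors in $W$ is at most $2n(np\pi)^3=o(1)$.

Thus whp $W$ is independent and $\delta(H)\ge k_1-1\ge\delta+4\Lambda$. Take $W_1=W$ and $W_2=\emptyset$.

**Case B: $p>n^{-1/2}$.** Now $\Lambda\ge n^{1/4}$, so $\delta(H)\ge k_1-|W|\ge\delta+4\Lambda$.

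The central limit theorem gives $\Psi(\lfloor d\rfloor)\to1/2$, so (12) implies $k_0+2h<d$. By (13), $\psi$ is nondecreasing up to $k_0+2h$. Hence $\psi(k)\le\pi/h$ for $k\le k_1$.

Given that an edge is present, its endpoints have independent degrees, each equal to a given $k\le k_1$ with probability $k\psi(k)/d\le\psi(k)$. The expected number of edges inside $W$ whose endpoint degrees differ by at most $n^{0.03}$ is therefore at most
$$n^2\cdot\pi\cdot(2n^{0.03}+1)\,\pi/h=O(n^{-0.18}).$$
So whp the set $W_2=\{v\in W:\deg v\le\delta+|W|\}$ is independent, and each of its nodes has all its neighbors outside $W_2$. Each node of $W_1=W\setminus W_2$ has more than $\delta$ neighbors outside $W$. ∎

### B.2 Proof of Theorem 1

**(a)** Work on the events of Lemmas 4 and 5, which depend only on $G$. For every $F$ with $2F+1\le\delta$, we have $\delta(H)>2F+2\lambda(H)$. Starting from the rows of $H$, the columns of $H$ are present after one round, $W_1$ after two, and $W_2$ after three. So $H$ is an $(F,2)$-core of depth three.

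To find such a core, try every degree threshold and check Definition 3. Its spectral condition is a positive-definiteness test on a rational matrix. Theorem 2 now gives exact recovery. For $\eta>0$, it gives error $O(\eta\log n)$ with $T=\lceil\log_2(\rho_0/\eta)\rceil$. Computing $Y$ to accuracy $\eta$ affects only the constant.

**(b)** By symmetry, let row $i$ have minimum degree. Since $G$ is incomplete, $i$ has a non-neighboring column $j_0$. Split $\Omega_i$ into sets $B$ and $B'$ of size at most $F$. Both are $F$-local.

Let $X_{ij}=2$ for $j\in B$, and let every other revealed entry be $1$. These data arise from the all-ones matrix with $B$ corrupted. They also arise from that matrix with row $i$ doubled and $B'$ corrupted. The nodes $i$ and $j_0$ are normal in both instances, but $M_{ij_0}$ is $1$ in the first and $2$ in the second. ∎

### B.3 Proof of Theorem 3

M-MSR [15] starts from positive vectors $u,v$, alternately updates all rows and all columns, and outputs $uv^\top$. Row $i$ receives the proposals $X_{ij}/v_j$. It discards the $F$ largest of those above $u_i$ and the $F$ smallest of those below $u_i$, discarding all of them on a side that has fewer than $F$. It then averages the rest, with weights bounded below by a fixed $\alpha>0$. Columns do the same with the proposals $X_{ij}/u_i$.

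**(a)** Work on the events of Lemmas 4 and 5. Following [15], give each normal row the *skew* $u_i/a_i$ and each normal column the skew $b_j/v_j$. Measure proposals on the scale of the receiving node. A normal neighbor then proposes its own skew.

Suppose all normal skews lie in $[k_-,k_+]$. A proposal outside this interval comes from one of at most $F$ corrupted neighbors and is discarded. Hence the range of normal skews never expands.

A new skew is a weighted arithmetic mean (for rows) or harmonic mean (for columns) of the surviving proposals. In either case it is a convex combination of them with weights at least $\alpha'$, where $\alpha'$ is $\alpha$ times the initial ratio $k_-/k_+$.

Every degree is at least $2F+1$, so the $(F+1)$-st smallest proposal survives. Therefore a normal node with $F+1$ normal neighbors of skew at most $k_+-\sigma$ moves to a skew of at most $k_+-\alpha'\sigma$. The symmetric statement holds at $k_-$.

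Call the update of one side a step. Label any step as step $0$, let $[k_-,k_+]$ be the range just after it, and put $\sigma_t=(\alpha')^t(k_+-k_-)/2$. Among the normal nodes updated at step $t$, let $S_t^+$ be those with skew above $k_+-\sigma_t$, and $S_t^-$ those with skew below $k_-+\sigma_t$. Then $S_0^+\cap S_0^-=\emptyset$, and for either sign:

$(*)$ Each node of $S^\pm_{t+1}$ has at most $F$ normal neighbors outside $S_t^\pm$, and hence at most $2F$ neighbors outside $S_t^\pm$.

Let $t^*=\lceil\log_4n\rceil+4$. We claim that $S^+_{t^*}$ or $S^-_{t^*}$ is empty.

Fix a sign, drop it from the notation, and suppose $S_{t^*}\ne\emptyset$. By $(*)$ and Lemma 5, $S_{t^*-1}$ contains a node outside $W_2$, and so $S_{t^*-2}$ meets $H$. Let $n_t=|S_t\cap H|$. Each node of $S_{t+1}\cap H$ has at least $\delta(H)-2F\ge4\Lambda$ neighbors in $S_t\cap H$. By (11),
$$4\Lambda n_{t+1}\le p\,n_tn_{t+1}+\Lambda\sqrt{n_tn_{t+1}},$$
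so $n_t\ge\min\{2\Lambda/p,\,4n_{t+1}\}$. Since $4^{t^*-3}>n$, iterating gives $|S_1|\ge2\Lambda/p$.

Now let $U$ be a set on the side updated at step $0$ in which each node of $S_1$ has at most $F$ neighbors. By (11),
$$p|U|\le F+\Lambda\sqrt{n/|S_1|}\le F+\sqrt{\Lambda d/2}.\tag{14}$$
If both $S^+_{t^*}$ and $S^-_{t^*}$ were nonempty, (14) would apply to three subsets of that side: its corrupted nodes, its normal nodes outside $S_0^+$, and its normal nodes outside $S_0^-$. These cover the side, so $d\le3F+O(d^{3/4})$. This contradicts $F\le(1/3-\epsilon)d$ for large $n$, and the claim follows.

Say $S^+_{t^*}$ is empty. By $(*)$, so is $S^+_{t^*+1}$. Hence in every $t^*+1$ steps the length of the range is multiplied by at most $1-(\alpha')^{t^*+1}/2$. All normal skews converge to one positive limit, and $u_iv_j\to a_ib_j$ for normal $i,j$.

**(b)** Split the rows and the columns each into three nearly equal parts, and let $B_k$ be the union of the two $k$-th parts. By the Chernoff bound, whp all three sets $B_k$ are $F$-local. Reveal the entries of the block-constant matrix
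$$\begin{pmatrix}1&2&1\\ 1/2&1&1\\ 1&1&1\end{pmatrix}.$$
Deleting any one $B_k$ leaves a positive rank-one matrix, so these data form a valid instance with $B=B_k$ for each $k$. Every entry is normal in at least one of the three instances. A correct output must therefore equal the whole displayed matrix, whose rank exceeds one. ∎

### B.4 Proof of Corollary 1

Put $\epsilon=(1/2-\beta)/4$, $d=C_\beta\log n$ and $F=\lfloor(\beta+\epsilon)d\rfloor$. Draw $G$ from $\mathcal G_{n,n,d/n}$ and delete the edges $(i,i)$. Let $B$ consist of the rows and columns of the adversarial workers.

For large $C_\beta$, Chernoff bounds show that whp $B$ is $F$-local and all degrees lie in $[(1-\epsilon)d,2d]$. Then $\delta(G)-2F\ge5\epsilon d$, while $\lambda(G)\le\Lambda+1$. So $G$ is its own $(F,2)$-core, of depth one.

Give the two workers on each edge $N$ fresh tasks, and let $X_{ij}$ be the average of (1) over these tasks. By Hoeffding's inequality, whp $|X_{ij}-s_is_j|\le\sqrt{6(\log n)/N}$ on all normal edges. Once this bound is at most $s_0^2/2$, the model of Section 3 holds with $\eta=2s_0^{-2}\sqrt{6(\log n)/N}$.

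By Theorem 2, $\hat s_i=\hat X_{ii}^{1/2}$ satisfies $|\log(\hat s_i/s_i)|=O(\eta\log n)$ for every normal worker. Taking $N$ to be a large multiple of $s_0^{-4}\zeta^{-2}\log^3n$ makes this at most $\zeta$. Each worker receives at most $4dN$ tasks. ∎
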